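# A Uniformly Fast Generator for Multivariate Discrete Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributions on integer vectors of length $n$ and fixed sum that are log-concave in the sense of discrete convex analysis (M-concave). Examples are the multinomial and multivariate hypergeometric laws, and the uniform law on the integer bases of a polymatroid. We prove that for every such law, the Markov chain that resamples two random coordinates has spectral gap at least an inverse polynomial in $n$. From this we derive an exact generator, given a mode $m$ and a black box for the probabilities up to a constant factor. In the real arithmetic model, after a set-up of $O(n^2\log\log(16/p(m)))$ steps, the expected time per variate is bounded by a polynomial in $n$ that does not depend on the distribution. The degree of the polynomial is large.

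*AMS Subject Classifications:* 65C10, 60J10, 52B40.

## 1. Introduction

Let $n\ge2$ and $H=\{x\in\mathbb Z^n:\sum x_i=0\}$. Any other fixed sum is reduced to this one by a translation. The vectors $a_{ij}=e_i-e_j$, $i\ne j$, are called roots. A distribution $p$ on $H$ is *M-concave* (Murota, 2003) if, for all $x,y$ in its support and every $i$ with $x_i>y_i$, there is a $j$ with $x_j<y_j$ and

$$p(x-a_{ij})\,p(y+a_{ij})\ge p(x)\,p(y).\tag{1}$$

For $n=2$, these are the log-concave distributions on the integers. Some members of the class for general $n$ are listed below, with $x(S)=\sum_{i\in S}x_i$.

| Distribution | $p(x)$ proportional to | Parameters |
|---|---|---|
| Multinomial | $\prod\theta_i^{x_i}/x_i!$ | $\theta_i>0$ |
| Noncentral hypergeometric | $\prod\binom{k_i}{x_i}\theta_i^{x_i}$ | $k_i\in\mathbb N$, $\theta_i>0$ |
| Multivariate Pólya | $\prod\binom{x_i+\alpha_i-1}{x_i}$ | $\alpha_i\ge1$ |
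| Nested counts | $\prod_{S\in\mathcal L}\phi_S(x(S))$ | $\phi_S$ log-concave; sets in $\mathcal L$ nested or disjoint |
| Polymatroid bases | indicator of $\{x(S)\le\rho(S)\text{ for all }S\}$ | $\rho$ integral and submodular; sum $\rho(\{1,\dots,n\})$ |
| Network boundary | $\exp(-\text{least cost of a flow with supplies }x)$ | integer flows, convex arc costs |

For $n=2$, Devroye (1987) gave an exact black box generator with expected time bounded over the whole class. It needs a mode and the normalized probabilities. Without the normalization, a doubly logarithmic search is needed (Chewi et al., 2022). In higher dimension it does not suffice to assume that $p$ is the restriction of a log-concave function. The uniform law on $\{0,v\}$, with $v\in\{0,1\}^d$ unknown, is such a restriction, and finding $v$ takes of the order of $2^d$ evaluations.

Parts of the M-concave class have been treated before. For product laws conditioned on their sum, see Kijima and Matsui (2005) and Caputo (2008). Anari, Liu, Oveis Gharan and Vinzant (2019) proved rapid mixing on $\{0,1\}^n$, and Chen and Wang (2026) study ultra-log-concave laws. Chen and Liu (2026) count approximately with products of two M-concave weights, by splitting each coordinate into unit copies. OpenAI (2026) counts the common integer bases of two polymatroids approximately, in time polynomial in the binary length of the data. Such intersection problems are not covered here. Göbel et al. (2024) turn rapidly mixing chains into exact generators, at a cost that grows with the logarithm of the number of states.

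We obtain bounds that depend on $n$ alone and hold over the whole class. Theorem 2 bounds the spectral gap of the chain that resamples a random pair of coordinates, whatever the size and shape of the support. Theorem 3 is the multivariate counterpart of Devroye's result. Given a mode, and after a short set-up, it yields exact variates in expected time polynomial in $n$. The exponents are large, and we do not propose the algorithm for practical use.

Several ideas are borrowed. We use the Lorentzian polynomials of Brändén and Huh (2020), and stochastic localization (Eldan, 2013; Chen and Eldan, 2022). We pass to a shrunken convex core, as in Laddha and Vempala (2020). Bernoulli factories were used to make Markov chains exact by Lee, Doucet and Łatuszyński (2014).

## 2. Properties of M-Concave Distributions

We also call $f=\log p+\text{constant}$ M-concave, allowing the value $-\infty$. By (1), $f$ is concave along every line parallel to a root. It stays M-concave when concave functions of single coordinates are added to it, and in particular when it is restricted to a box. We need four published results.

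**(A)** (Murota, 2003, Theorem 6.42.) If $u$ is a convex combination of points at which $f\ge c$, then $f(u')\ge c$ for some $u'\in H$ with $\|u'-u\|_\infty<1$.

**(B)** (Murota, 2018.) Let $f$ be M-concave on $0$–$1$ vectors, viewed as sets. If $f(X),f(Y)$ are finite and $I\subseteq X\setminus Y$, then for some $J\subseteq Y\setminus X$,
$$f(X)+f(Y)\le f((X\setminus I)\cup J)+f((Y\setminus J)\cup I).$$

**(C)** (Brändén and Huh, 2020, Theorem 3.14 and Corollary 3.8.) Call an array $c\ge0$ on $\{\alpha\in\mathbb N^n:\sum\alpha_i=r\}$ Lorentzian if $\sum c(\alpha)w^\alpha/\alpha!$ is a Lorentzian polynomial. M-concave arrays are Lorentzian, and so are convolutions of Lorentzian arrays. For such an array, each matrix $(c(\beta+e_i+e_j))_{ij}$ with $\beta\in\mathbb N^n$ and $\sum\beta_i=r-2$ has at most one positive eigenvalue.

**(D)** (Anari et al., 2019, Theorem 1.1, applied to the polarization; see Brändén and Huh, 2020, Proposition 3.1 and Theorem 2.30.) If $c$ is Lorentzian, the law $q(\alpha)\propto c(\alpha)/\alpha!$ has a reversible chain whose nonzero steps are roots and whose spectral gap is at least $1/r$. Hence, summing over unordered pairs that differ by a root,
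$$\operatorname{Var}_q g\le r\sum\min(q(\alpha),q(\alpha'))\,(g(\alpha)-g(\alpha'))^2 .$$

Throughout, $C$ denotes absolute constants, and $N=C_0n^2$, where $C_0$ is a sufficiently large absolute integer. Inequalities such as $Cn^2\le N$, $Cn\log N\le N$ and $N^C\le e^N$ are used without comment.

**Lemma 1.** *Let $f$ be M-concave and finite at $x$ and $u$. There are integers $\lambda_{ij}\ge0$, indexed by the at most $n^2/4$ pairs with $u_i>x_i$ and $u_j<x_j$, such that*
$$u-x=\sum\lambda_{ij}a_{ij},\qquad f(u)-f(x)\le\sum\big(f(x+\lambda_{ij}a_{ij})-f(x)\big).$$
*If $f\le0$, $f(x)\ge-5N$ and $f(u)\ge-4N$, then every term of the last sum is at least $-N^2$.*

*Proof of Lemma 1.* Restrict $f$ to the box spanned by $x$ and $u$, and replace coordinate $i$ by $|u_i-x_i|$ interchangeable $0$–$1$ coordinates. The new function is M-concave: exchange two copies of the same coordinate when possible, and use (1) otherwise.

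Apply (B) to all the copies of one $i$ with $u_i>x_i$. We get
$$f(u)+f(x)\le f(u-\delta)+f(x+\delta),$$
where $\delta_i=u_i-x_i$ and $\min(0,u_l-x_l)\le\delta_l\le0$ for $l\ne i$. Repeat with $u-\delta$ in place of $u$. This splits $u-x$ into vectors with one positive coordinate each. The same argument, applied to the negative coordinates, splits these vectors into multiples of roots.

Under the last assumptions, each term is at most $5N$ and the sum is at least $-4N$. So each term is at least $-4N-5Nn^2/4\ge-N^2$. ∎

Let $m$ be a mode, and put $f=\log(p/p(m))$. Let $\ell_{ij}\ge1$ be the least power of two with $f(m+\ell_{ij}a_{ij})<-1$ and $f(m-\ell_{ij}a_{ij})<-1$. Let $T$ be a maximum spanning tree on $\{1,\dots,n\}$ for these weights.

A branch $b$ of $T$ has a length $\ell_b$ and a root $a_b$, which we orient so that $f(m+\lfloor\ell_b/2\rfloor a_b)\ge-1$. Every $x\in H$ has a unique expansion $x=\sum_b z_ba_b$ with integer *tree coordinates* $z_b=z_b(x)$. Here $z_b=x(S_b)$, where $S_b$ is one of the two sides of $b$. The following bound extends Theorem 1 of Devroye (1987).

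**Theorem 1.** *For every M-concave distribution and every $x\in H$,*
$$p(m+x)\le p(m)\min\Big(1,\ \exp\big(n^2/4-\max_b|z_b|/\ell_b\big)\Big).$$
*Furthermore, $p(m+x)\ge p(m)/e$ if $0\le z_b\le\ell_b/(2n)$ for all $b$.*

*Proof of Theorem 1.* By concavity, $f(m+\lambda a_{ij})\le\min(0,1-\lambda/\ell_{ij})$ for $\lambda\ge0$. Apply Lemma 1 to $m$ and $m+x$. The pairs separated by $S_b$ have $\sum\lambda_{ij}\ge|z_b|$. They also have $\ell_{ij}\le\ell_b$, because $T$ is maximal. This gives the upper bound.

In the second statement, $m+x$ is a convex combination of $m$ and the points $m+\lfloor\ell_b/2\rfloor a_b$. Now use (A). ∎

Move the origin to $m+\sum_b\lfloor\ell_b/(4n)\rfloor a_b$. Then $f\le0$, and

$$f\ge-1\ \text{ on }D=\{x:|z_b|\le\ell_b/N\text{ for all }b\},\qquad f(x)\le N-\max_b|z_b|/\ell_b.\tag{2}$$

We say that an M-concave $f\le0$, or the law proportional to $e^f$, is *rounded* if (2) holds for a given tree and given positive integers $\ell_b$. Put
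$$V=\prod_b\ell_b,\qquad Z=\sum_x e^{f(x)},\qquad Q(x)=\prod_b e^{-|z_b|/(2n\ell_b)}.$$
For rounded $f$ we have $|D|\ge N^{-n}V$, $e^{f/2}\le e^{N/2}Q$ and $V\le\sum Q\le(5n)^nV$. If $X$ has law $e^f/Z$, it follows that

$$e^{-N}V\le Z\le e^NV,\qquad \mathbf E\,e^{-f(X)/2}\le e^N,\qquad \mathbf P\{f(X)<-4N\}\le e^{-N}.\tag{3}$$

## 3. A Uniform Spectral Gap

Let $G$ be the chain that picks a uniform pair $i<j$ and resamples $(x_i,x_j)$ given the other coordinates. Each step draws from a univariate log-concave law. For $X$ with law $p$, define
$$\mathcal E_p(g)=\sum_{i<j}\mathbf E\operatorname{Var}\big(g(X)\mid X_k,\ k\ne i,j\big).$$
The Dirichlet form of $G$ is $\mathcal E_p/\binom n2$. The $(i,j)$ term is the minimum of $\mathbf E(g-c)^2$ over functions $c$ that are constant on lines parallel to $a_{ij}$. Therefore $\mathcal E_p(g)$ is concave in $p$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every M-concave distribution $p$ on $H$ and every square integrable $g$,*
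$$\operatorname{Var}_p g\le Cn^C\,\mathcal E_p(g).$$
*In particular, the spectral gap of $G$ is at least an inverse polynomial in $n$.*

The proof uses (D) at short distances. At long distances it uses a smoothed version of $p$, which is almost log-concave in the ordinary sense.

**Lemma 2.** *Let $p$ be M-concave. Let $X,X'$ be random points and $A$ an event such that $\mathbf P\{A,X=x\}$ and $\mathbf P\{A,X'=x\}$ are at most $cp(x)$ for all $x$. Put $\Delta=\mathbf E[(g(X)-g(X'))^2;A]$.*

*(i) If $X-X'$ is a multiple of one fixed root on $A$, then $\Delta\le4c\,\mathcal E_p(g)$.*

*(ii) If $\|X-X'\|_\infty\le d$ on $A$, for an integer $d\ge1$, then $\Delta\le2000\,c\,n^4d^2\,\mathcal E_p(g)$.*

*Proof of Lemma 2.* For (i), subtract from $g$ its mean on each line, and use $(u-v)^2\le2u^2+2v^2$.

For (ii), suppose first that a translate of $p$ is supported in $\{0,\dots,M\}^n$. Put $L=nM^2$ and $q(x)\propto p(x)/\prod_i(L+x_i)!$. Since $\sum x_i$ is constant, $q/p$ is proportional to $\prod_i\prod_{k\le x_i}(1+k/L)^{-1}$, which lies in $[1/e,1]$.

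By (C), statement (D) applies to $q$, with $\alpha_i=L+x_i$ and $r\le2n^2M^2$. A point has two neighbours on each line, so the argument for (i) bounds the sum in (D) by $4\mathcal E_q(g)$. Passing between $p$ and $q$ changes each of $\operatorname{Var}$ and $\mathcal E$ by a factor of at most $e$. Thus
$$\operatorname{Var}_pg\le60n^2M^2\,\mathcal E_p(g).$$

In general, partition $\mathbb Z^n$ by a uniformly shifted grid into cubes of side $M=2nd$. On $A$, the two points share a cube with conditional probability at least $1/2$. Subtract from $g$ its mean on each cube, apply the last bound in each cube, and use the concavity of $\mathcal E$. This gives $\Delta/2\le4c\cdot60n^2M^2\mathcal E_p(g)$. ∎

In the next two lemmas, $p=e^f/Z$ is rounded. Put
$$\kappa_b=\max(\ell_b/N^7,\,N^{48}),\qquad B=N^9,\qquad\varepsilon=N^{-2}.$$
Call $b$ *long* if $\ell_b>N^{55}$, and *short* otherwise. On the real span of $H$ we use the coordinates $z_b/\kappa_b$. Derivatives and the Euclidean norm $\|\cdot\|$ refer to these coordinates.

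Let $Y=X+\xi$, where $X$ has law $p$ and $\xi$ is an independent standard normal vector. Then $\mathbf P\{\|\xi\|>N\}\le e^{-N}$, and the density of $Y$ is proportional to
$$F(y)=\mathbf E\,e^{-\|y-X\|^2/2}.$$
Define
$$\Omega_0=\operatorname{conv}\{x:f(x)\ge-4N\}+\{\beta:\|\beta\|\le N\},\qquad\Omega=(1-\varepsilon)\Omega_0 .$$
By (2), both sets lie in the ball $\|y\|\le B$.

**Lemma 3.** *For $\|y\|\le B$, we have $\mathbf E[\|X-y\|^2\mid Y=y]\le CB^2$ and $\nabla^2\log F(y)\preceq N^{-20}I$. Also, $\mathbf P\{Y\in\Omega\}\ge1-2/N$.*

*Proof of Lemma 3.* Write $\psi=\log F$. For $\|y\|\le B+1$, (3) gives $F(y)\ge\frac12e^{-(2B+1)^2/2}$. Moreover,
$$\mathbf P\{\|X-y\|>t\mid Y=y\}\le e^{-t^2/2}/F(y).$$
So the second and third conditional moments of $\|X-y\|$ are at most $CB^2$ and $CB^3$. The third derivatives of $\psi$ are conditional third cumulants, and are therefore bounded by $CB^3$ on this ball.

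Fix a real $y$. The function $w\mapsto F(y+w)$ on $H$ is the convolution of $p$ with log-concave sequences supported on the lines $\mathbb Za_b$. Truncate the factors to boxes, translate them into $\mathbb N^n$, apply (C), and pass to the limit. We find that the positive matrix
$$M_{ij}=F(y+e_i+e_j-2e_n)$$
has at most one positive eigenvalue.

We now follow Bapat (1988). By taking a Schur complement, $R_{ij}=1-M_{ij}M_{nn}/(M_{in}M_{jn})$ is positive semidefinite. Its diagonal entries are less than one, so $|R_{ij}|<1$. By Schur's product theorem, $-\log(1-R_{ij})=\sum_kR_{ij}^k/k$ is positive semidefinite as well. Hence
$$\sum_{i,j}v_iv_j\log M_{ij}\le0\quad\text{whenever }\sum v_i=0 .$$

Write this quadratic form in the basis $(\kappa_ba_b)$. Its $(b,b')$ entry is a mixed second difference of $\psi$, multiplied by $\kappa_b\kappa_{b'}$. It equals an average of $\partial_b\partial_{b'}\psi$ over points whose tree coordinates differ from those of $y$ by at most $2$. These points lie within distance $2\sqrt n/N^{48}$ of $y$. Consequently, for $\|y\|\le B$,
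$$\nabla^2\psi(y)\preceq Cn^{3/2}B^3N^{-48}I\preceq N^{-20}I .$$

For the last assertion, note that $\sup F\le Z^{-1}\prod_b4\kappa_b$. The points with $|z_b|\le\kappa_b$ for long $b$ and $z_b=0$ for short $b$ lie in $D$, so
$$F(0)\ge Z^{-1}e^{-1-n/2}\prod_{b\text{ long}}\kappa_b .$$
Thus $\sup\psi-\psi(0)\le N$. The function $\psi-N^{-20}\|y\|^2/2$ is concave on the ball of radius $B$. Hence, on $\Omega_0$,
$$\psi((1-\varepsilon)y)\ge\psi(y)-\varepsilon N-N^{-2}.$$
Integrate over $\Omega_0$, which carries probability at least $1-2e^{-N}$. We obtain
$$\mathbf P\{Y\in\Omega\}\ge(1-\varepsilon)^ne^{-1/N-1/N^2}(1-2e^{-N})\ge1-2/N .\qquad∎$$

**Lemma 4.** *Let $h$ be M-concave with $f\le h\le0$. Let $a$ be a root and $W\ge N^{53}$ an integer with $h(\pm Wa)\ge-1$. Suppose that $x\in H$ is within distance $2N$ of $\Omega$ and that $h(x)\ge-5N$. Then*
$$|h(x+ta)-h(x)|\le4N^4|t|/W\quad\text{for all integers }|t|\le W/(4N^2).$$
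*The point $X$ satisfies the assumptions on $x$ with probability at least $1-3/N$.*

*Proof of Lemma 4.* There is an $x'\in\operatorname{conv}\{f\ge-4N\}$ with $\|x-(1-\varepsilon)x'\|\le3N$. Write $x-(1-\varepsilon)x'=\zeta+\sigma$, where $\zeta$ uses only long branches and $\sigma$ only short ones. Then $2\zeta/\varepsilon\in\operatorname{conv}D$ and $\|\sigma\|_1\le6nN^{49}$. The point
$$x-\sigma+\frac{\varepsilon W}2a=(1-\varepsilon)x'+\frac\varepsilon2\cdot\frac{2\zeta}\varepsilon+\frac\varepsilon2\,Wa$$
is a convex combination of points at which $h\ge-4N$. By (A), there is a $u\in H$ with $h(u)\ge-4N$ and
$$u-x=\frac{\varepsilon W}2a+\rho,\qquad\|\rho\|_1\le N^{50}.$$

Apply Lemma 1 to $x$ and $u$. The coefficient $\lambda$ of $a$ is at least $\varepsilon W/2-\|\rho\|_1\ge W/(4N^2)$, and $h(x+\lambda a)\ge h(x)-N^2$. The same argument applies to $-a$. Concavity along the line now gives both the lower and the upper bound.

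The last assertion follows from (3) and Lemma 3. ∎

*Proof of Theorem 2.* We first show that

$$\mathcal E_p(1_S)\ge N^{-140}\quad\text{whenever $p$ is M-concave and }p(S)=1/2.\tag{4}$$

By Theorem 1 we may assume that $p$ is rounded. Let $g=1_S$ and $\bar g(y)=\mathbf E[g(X)\mid Y=y]$. The gradient of $\bar g$ is the conditional covariance of $g(X)$ and $X$. By Lemma 3, on $\Omega$,
$$\|\nabla\bar g(y)\|^2\le CB^2\operatorname{Var}(g(X)\mid Y=y).$$

On the convex set $\Omega$, the function $F(y)e^{-\|y\|^2/B^2}$ is within a factor $e$ of $F$, and its logarithm has Hessian at most $-I/B^2$. By the inequality of Brascamp and Lieb (1976), the law of $Y$ given $Y\in\Omega$ has Poincaré constant at most $CB^2$. If $c$ is the mean of $\bar g$ under this law, then
$$\tfrac14-\tfrac2N\le\mathbf E[(g(X)-c)^2;\,Y\in\Omega]\le CB^4\,\mathbf E[\operatorname{Var}(g(X)\mid Y);\,Y\in\Omega].$$

Let $X'$ be a conditionally independent copy of $X$ given $Y$. Let $A$ be the event that $Y\in\Omega$, that $f(X),f(X')\ge-4N$, and that $\|X-Y\|,\|X'-Y\|\le N$. The last four conditions fail with total probability at most $4e^{-N}$. Therefore

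$$\mathbf P\{A,\ g(X)\ne g(X')\}\ge N^{-37}.\tag{5}$$

Swap the long tree coordinates of $X$ and $X'$ one at a time. This produces pairs $(X_j,X_j')$, $0\le j\le J$, starting from $(X,X')$. On $A$, all these points are within distance $2N$ of $Y$, and the swap at branch $b$ is a move of at most $2N\kappa_b$ steps along $a_b$. Apply Lemma 4 with $h=f$ and $W=\lfloor\ell_b/N\rfloor$. By induction, each swap changes $f$ by at most $16/N\le1/n$ at either point.

For fixed $y$, the swapping map is a bijection on pairs and preserves $\|y-x\|^2+\|y-x'\|^2$. On $A$ it changes $p(x)p(x')$ by a factor of at most $e^2$. It follows that
$$\mathbf P\{A,\ X_j=x\}\le e^2p(x)\quad\text{for all }j\text{ and }x .$$

Apply Lemma 2(i) to each pair $X_{j-1},X_j$. The points $X_J$ and $X'$ differ only in short coordinates, so Lemma 2(ii) applies to them with $d=N^{50}$. The probability in (5) is thus at most $N^{103}\mathcal E_p(g)$, which proves (4).

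Now let $0<p(S)\le1/2$. Let $\beta_t$ be a standard Brownian motion in $\mathbb R^n$, independent of $X$, and observe $U_t=tX+\beta_t$. The conditional law of $X$ given the observations up to time $t$ is
$$p_t(x)\propto p(x)\exp\Big(\sum_i\big(U_{t,i}x_i-tx_i^2/2\big)\Big),$$
which is M-concave. The process $p_t(S)$ is a bounded martingale that converges to $1_S(X)$. It is continuous, also at $t=0$, because $p$ has exponential tails by Theorem 1. So the first time $\tau$ at which it equals $1/2$ is finite with probability $2p(S)$.

Since $p=\mathbf E\,p_{\tau\wedge t}$, concavity and (4) give $\mathcal E_p(1_S)\ge\mathbf P\{\tau\le t\}N^{-140}$. Letting $t\to\infty$, we get
$$\mathcal E_p(1_S)\ge2p(S)N^{-140}.$$
The conductance of $G$ is therefore at least $N^{-141}$. By Cheeger's inequality (Lawler and Sokal, 1988), its spectral gap is at least $N^{-283}$. ∎

## 4. An Exact Algorithm

We charge unit time for a real arithmetic operation, a comparison, a truncation, $\exp$, $\log$, a uniform random variate, and a call to the black box.

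**Theorem 3.** *Let $p$ be an M-concave distribution on $H$. Assume that a mode $m$ is given, together with a black box that returns $p(x)$ times an unknown positive constant. After a deterministic set-up of $O(n^2\log\log(16/p(m)))$ steps, independent variates with exactly the law $p$ can be generated in expected time at most $Cn^C$ each, where $C$ is an absolute constant.*

The set-up computes the tree of Section 2. Each $\ell_{ij}$ is at most $2e/p(m)$, and is found by a doubling search and a binary search on its exponent. From now on, $p$ is rounded.

**Lemma 5.** *For a rounded law $p$, a step of $G$ can be simulated exactly. The expected time is $N^{O(1)}$ when the starting point has law $p$.*

*Proof of Lemma 5.* Let $\phi(t)=f(x+ta_{ij})$, and let $b$ be a shortest branch on the path from $i$ to $j$ in $T$. Let $s_0$ be the least power of two above $2(N+1-f(x))\ell_b$. By (2), $\phi(\pm s_0)<\phi(0)-1$. Run the following search.

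```
s ← s0, u ← 0
REPEAT
    s ← s/2, v ← u
    u ← a maximizer of φ on {v−s, v, v+s}
UNTIL s = 1 OR max(φ(u−2s), φ(u+2s)) ≥ φ(u) − 1
```

At all times $u$ maximizes $\phi$ on $s\mathbb Z$. On exit, concavity gives $\phi\le\phi(u)+1$. We also have $\phi(v\pm4s)<\phi(v)-1$, either because the previous test failed or by the choice of $s_0$. Hence
$$e^{\phi(t)}\le e^{\phi(u)+2-|t-v|/(4s)},\qquad\sum_te^{\phi(t)}\ge s\,e^{\phi(u)-1}.$$
As in Devroye (1987), rejection from this envelope takes $O(1)$ expected trials.

The envelope also shows that $s\ge1/(Cp_*)$, where $p_*$ is the largest conditional probability on the line. The search thus takes at most $\log_2(Cs_0p_*)$ rounds.

Index each line by the tree coordinates $(w_{b'})_{b'\ne b}$ of its point with $z_b=0$. By (2) and the choice of $b$, every point $x$ on the line satisfies $|w_{b'}|\le2(N-f(x))\ell_{b'}$. Summing over the lines, we get
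$$\mathbf E\,p_*=Z^{-1}\sum_{\text{lines}}\max e^f\le Z^{-1}e^N(5n)^nV/\ell_b\le e^{3N}/\ell_b .$$
By (3) and Jensen's inequality, the expected number of rounds is $O(N)$. ∎

A spectral gap does not by itself control the chain from a corner of the support. We add moves that do.

**Lemma 6.** *For a rounded law $p$ and $0<\eta<1$, there is a $p$-reversible kernel $P$ such that $|Pw(x)-\mathbf E_pw|\le\eta$ for all $x$ in the support and all functions $0\le w\le1$. A step of $P$ takes expected time $(N/\eta)^{O(1)}$ when the starting point has law $p$.*

*Proof of Lemma 6.* Let $U$ make one of two Metropolis–Hastings moves, each with probability $1/2$.

- A *local* move picks a uniform pair $\{i,j\}$, a uniform branch $b$, and a uniform integer $t\in[-\ell_b,\ell_b]$. It proposes $x+ta_{ij}$. We call $\ell_b$ its scale.
- A *global* move proposes a point from $q$, the equal mixture of the uniform law on $D$ and the law proportional to $Q$. Note that $q\le N^n/V$.

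Order the lengths as $\ell_{(1)}\ge\dots\ge\ell_{(n-1)}$. Call a path *spread* if it contains an accepted global move, or $n-1$ accepted local moves whose pairs form a spanning tree and whose scales are $\ell_{(1)},\dots,\ell_{(n-1)}$. Let $\tau$ be the first time at which the path is spread and $f\ge-5N$. We claim that $\mathbf E\tau\le nN^6$ from every starting point.

Suppose that the current point has $f(x)\le-4N$. Since $q(x)\ge e^{(f(x)-N)/2}/(2(5n)^nV)$, every global proposal in $D$ is accepted. So $\tau$ occurs at the next step with probability at least $1/4$.

Suppose instead that $f(x)>-4N$ and that the path is not spread. Assume that we have collected $r-1$ accepted local moves that form a forest, with scales $\ell_{(1)},\dots,\ell_{(r-1)}$. One of the $r$ longest branches, say $b$, leaves some component $S$ of this forest. One of the two points $u=\pm\lfloor\ell_b/N\rfloor a_b$ has $|(u-x)(S)|\ge\lfloor\ell_b/N\rfloor$.

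By Lemma 1, there are a root $a$ crossing $S$ and a $\lambda\ge\lfloor\ell_b/N\rfloor/n^2$ with $f(x+\lambda a)\ge f(x)-N^2$. By concavity, at least $\ell_{(r)}/N^4$ of the integers $t\in[0,\ell_{(r)}]$ satisfy $f(x+ta)\ge f(x)-1$; here $t=0$ is counted. With probability at least $N^{-6}$, the next step therefore extends the collection and ends at a point with $f\ge-5N$. This proves the claim.

Fix the types, pairs and scales of the first $s$ moves. For each of the at most $2^s$ acceptance patterns that are spread, the position at time $s$ is a fixed function of the independent proposals. It takes any given value with probability at most $N^n/V$, because the roots of a spanning tree are linearly independent. By (3), the position $X_s$ satisfies
$$\mathbf P\{\tau=s,\ X_s=y\}\le2^sN^n/V\le2^se^{7N}p(y)\quad\text{if }f(y)\ge-5N,$$
and this probability is zero otherwise.

Take $s_1=\lceil2nN^6/\eta\rceil$. Since $U$ preserves $p$, the law after $s_1$ steps is at most $2^{s_1+1}e^{7N}p$, apart from a mass of at most $\eta/2$. The kernel $G$ is positive semidefinite. By Theorem 2, a further $s_2=(N/\eta)^{O(1)}$ steps of $G$ bring the main part within $L_1$ distance $\eta/2$ of a multiple of $p$. So $P=U^{s_1}G^{s_2}U^{s_1}$ has the required accuracy. The time bound follows from Lemma 5. ∎

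Next we connect $p$ to a point mass by a sequence whose length is bounded in terms of $n$.

**Lemma 7.** *There are rounded laws $\pi_0,\dots,\pi_K$, with $K\le N^{66}$, $\pi_0$ the point mass at $0$, and $\pi_K=p$, and functions $0\le w_k\le1$ with $\mathbf E_{\pi_k}w_k\ge1/N$. The laws, up to normalization, and the functions can be evaluated in time $N^{O(1)}$. A variate with law proportional to $w_k\pi_k$ can be obtained from one variate with law $\pi_{k-1}$, except for at most $n$ values of $k$. For these, an expected number of at most $1+1/n$ independent variates suffices.*

*Proof of Lemma 7.* Number the vertices so that each $v>1$ is joined to an earlier vertex by a branch $b$ of $T$, and write $\ell=\ell_b$. Let $f_{v,t}$ be the restriction of $f$ to
$$\{x:\ |x_v|\le t,\ x_u=0\text{ for all }u>v\}.$$
On this set $z_b=\pm x_v$. The function $f_{v,t}$ is M-concave. It is rounded for $T$ if $\ell_b$ is replaced by $\min(\ell,\max(t,1))$ and the lengths of the later branches are replaced by $1$. Also, $f_{v,\infty}=f_{v+1,0}$.

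For $v=2,\dots,n$, we increase $t$ from $0$ as described below until $t\ge5N\ell$, and then put $t=\infty$. Except at one step, $w_k$ is the indicator of the support of $\pi_{k-1}$, so that $w_k\pi_k$ is proportional to $\pi_{k-1}$. In the step to $t=\infty$, its mean is at least $1/2$ by (2) and (3).

If $\ell\le N^{64}$, increase $t$ by one at a time. Compare a point with $|x_v|=t+1$ to the origin, using (1). A single root step leads from it to a point with $|x_v|=t$, and lowers $f$ by at most one. Each point is reached in at most $2n$ ways. So the total mass grows by a factor of at most $1+2en\le N$.

If $\ell>N^{64}$, first jump from $0$ to $t_0=\lfloor\ell/N^8\rfloor$. Draw $X$ from $\pi_{k-1}$ and a uniform integer $s\in[-t_0,t_0]$. Accept $X+sa_b$ with probability $\min(1,p(X+sa_b)/p(X))$, and repeat until acceptance. The result has law proportional to $w_k\pi_k$, where
$$w_k(y)=\min\big(1,\ p(y-z_b(y)a_b)/p(y)\big).$$
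Apply Lemma 4 to $\pi_{k-1}$ and to $\pi_k$, with $h=f$, $a=a_b$ and $W=\lfloor\ell/N\rfloor$. It shows that both the acceptance probability and $\mathbf E_{\pi_k}w_k$ are at least $(1-3/N)e^{-8/N^3}\ge1-4/N$.

After the jump, increase $t$ in steps of $d=\lfloor\ell/N^{13}\rfloor$. Apply Lemma 4 to $\pi_k$, with $h=f_{v,t}$, $a=a_b$ and $W=\lfloor t_0/N\rfloor$. With probability at least $1-3/N$, both points $X\pm da_b$ lie in the support of $\pi_k$. In that case $|X_v|\le t-d$, so $X$ lies in the support of $\pi_{k-1}$.

In either case, one vertex takes at most $5N^{65}+1$ steps. ∎

Put $\theta=1/(32NK)$. Let $P_k$ be the kernel of Lemma 6 for $\pi_k$, with $\eta=\theta/(4N)$, and let $r_k=P_kw_k$. A coin with success probability $r_k(x)$ is tossed by making one step of $P_k$ from $x$ and comparing $w_k$ at the new point with a uniform variate. The generator is GEN($K$), defined recursively as follows.

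```
GEN(k):
    IF k = 0 THEN RETURN 0.
    Generate a uniform [0,1] random variate u.
    IF u > θ THEN
        Generate Y with law proportional to w_k π_k, using GEN(k−1).
        RETURN the result of one step of P_k from Y.
    ELSE
        REPEAT
            X ← GEN(k), X' ← GEN(k)
            Toss a coin with success probability
                A = (r_k(X') − (1−θ) r_k(X)) / (2θ).
        UNTIL the coin shows success.
        RETURN X.
```

*Proof of Theorem 3.* Write $r=r_k$ and $\bar r=\mathbf E_{\pi_k}w_k\ge1/N$. By Lemma 6, $|r-\bar r|\le\theta/(4N)$ on the whole support. Hence we always have
$$1/(8N)\le A\le3/4 .$$

To toss the coin we use the following result of Huber (2016). If $c>1$ and $0<\delta<1$ are known and $cs\le1-\delta$, then a coin of probability $cs$ can be simulated exactly from an expected number of at most $9.5c/\delta$ coins of unknown probability $s$.

By mixing two coins, we obtain one of probability
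$$s=\tfrac12(1-r(X'))+\tfrac12(1-\theta)r(X).$$
Here $2s=1-2\theta A\le1-\theta/(4N)$. Doubling and complementing gives a coin of probability $2\theta A$, and multiplying by $1/(2\theta)$ gives the required coin. The expected number of steps of $P_k$ is $O(N/\theta^2)$, uniformly in $X$ and $X'$.

We prove by induction on $k$ that GEN($k$) halts and returns a variate with law $\pi_k$. Whatever its recursive calls return, one call makes on average at most $\theta\cdot2\cdot8N=1/(2K)$ direct calls to GEN($k$). So the recursion is finite almost surely.

Suppose that these direct calls return independent variates with law $\pi_k$. By reversibility, the first branch returns a point with density $r/\bar r$ with respect to $\pi_k$. Since $\mathbf E\,r(X')=\bar r$, the second branch returns a point with density $(\bar r-(1-\theta)r)/(\theta\bar r)$. The mixture has density
$$(1-\theta)\frac r{\bar r}+\theta\,\frac{\bar r-(1-\theta)r}{\theta\bar r}=1 .$$
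Thus, if the calls to GEN($k$) at depth $j$ are replaced by exact variates, the output has law $\pi_k$. The probability of reaching depth $j$ tends to zero, so the unmodified procedure has law $\pi_k$ too.

Finally, let $T_k$ be the expected time of GEN($k$). In the first branch, $P_k$ starts from a law that is at most $N\pi_k$. In the second, $X$ and $X'$ have law $\pi_k$. Lemma 6 and Wald's identity give
$$T_k\le c_kT_{k-1}+N^{O(1)}+T_k/(2K),$$
where $c_k=1$, except for at most $n$ values of $k$ with $c_k\le1+1/n$. Applying the same estimate to the recursion truncated at depth $j$ shows that $T_k$ is finite. The products $\prod c_k$ and $(1-1/(2K))^{-K}$ are bounded by absolute constants. Therefore $T_K\le KN^{O(1)}=N^{O(1)}$. ∎

The doubly logarithmic term in the set-up cannot be removed for $n=3$, even if the probabilities are normalized. This is a real difference from the case $n=2$. For $1\le k\le L$, take the uniform law on $0\le x_1<2^k$, $0\le x_2<2^{L-k}$. All these laws have mode $0$ and $p(0)=2^{-L}$, and each evaluation has two possible answers.

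An exact generator outputs an $x_1\in[2^{k-1},2^k)$, and so identifies $k$, with probability $1/2$. For fixed random inputs, it can reach at most $2^j$ different outputs within $j$ evaluations. If $k$ is uniform, then with probability at least $1/4$, the set-up and the first variate together need more than $\log_2L-2$ evaluations.
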